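# Distance-smoothed discrepancy principle as an early stopping rule in Sobolev RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed discrepancy principle weights the residuals of a kernel algorithm by a fractional power of the Gram matrix, and its threshold involves the noise variance and the eigenvalues. We ask whether such a rule needs to know the kernel at all. For Matérn kernels on a Lipschitz domain or a compact manifold, with a design density bounded above and below, it does not. It is enough to stop gradient descent as soon as the residuals $r_i$ satisfy
$$\sum_{i\ne j} r_ir_j\,\max(|x_i-x_j|,\hat h)^{-1/4}\le 0,$$
where $\hat h$ is the largest nearest-neighbour distance. Up to a constant factor and an $\mathcal O(1/n)$ term, the stopped and clipped estimator has the out-of-sample risk of the best deterministic iteration. This holds for every bounded regression function whose oracle risk is below a fixed negative power of $\log n$. The noise is sub-Gaussian, with an arbitrary unknown variance function bounded away from zero.

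**Keywords.** Non-parametric regression, kernels, stopping rules, heteroscedasticity, Riesz energy.

**Résumé.** Pour les noyaux de Matérn, nous montrons que le lissage spectral des résidus peut être remplacé par une pondération qui ne dépend que des distances entre les points. La règle d'arrêt obtenue n'utilise ni le noyau, ni la dimension, ni le niveau de bruit. Sous les hypothèses ci-dessus, elle vérifie une inégalité oracle hors échantillon avec un reste en $\mathcal O(1/n)$.

**Mots-clés.** Régression non-paramétrique, noyaux, règles d'arrêt, hétéroscédasticité.

## 1 Introduction

When a regression function is learned by an iterative algorithm in a reproducing kernel Hilbert space (RKHS), the number of iterations acts as the regularization parameter. An early stopping rule (ESR) chooses it while the algorithm runs.

Three strategies are common. The first is hold-out validation, which needs little knowledge of the model but sets data aside. The second balances upper bounds on the bias and the variance, computed from the eigenvalues of the Gram matrix $K$ [2]. It does not adapt to the regularity of the regression function. The third is the discrepancy principle, which compares the empirical risk with the noise variance. Its oracle inequality has a remainder of order $n^{-1/2}$ [3], and smoothing the residuals [4] reduces this term.

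Averyanov and Celisse [1, 5] smooth with $K^\theta$. For eigenvalues of order $k^{-1/s}$, they propose in [1] to take $\theta=s$, and they announce an in-sample oracle inequality with remainder $\mathcal O(1/n)$. For truncated SVD in the Gaussian sequence model, Stankewitz [6] proves a dimension-free oracle inequality when $s/2<\theta<s$. In random design, Celisse and Wahl [7] obtain adaptation over ranges of regularities. Nguyen and Mücke [8] use a multi-scale rule to obtain minimax rates for all regularities in the well-specified case. All these smoothed rules use the spectrum of the problem and a constant noise variance, which must be known or estimated.

The present work starts from the choice $\theta=s$ of [1]. The eigenvalues of $K^s$ are of order $1/k$, whatever the smoothness of the kernel. This suggests a question: *can one smoothing matrix, built without the kernel, serve all Sobolev kernels at once?* We show that a power of the inverse distance between design points does so. Removing its diagonal also removes the threshold.

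The resulting rule uses only residuals and distances. We prove an out-of-sample oracle inequality for it, with remainder $\mathcal O(1/n)$. The regression function is bounded and need not belong to the RKHS, but its oracle risk must be at most a negative power of $\log n$. For Matérn kernels the noise variance may be any measurable function of the input bounded above and below. In exchange, our kernels and designs are less general than those of [7, 8].

Our statistic is the numerator of Moran's autocorrelation index [9] with particular weights. Deleting the diagonal is classical in specification testing [10], and whiteness of the residuals is used to tune regularization in inverse problems [11]. We know of no earlier oracle inequality for such a distance-based rule.

Section 2 gives the framework, Section 3 the results and Section 4 the proofs.

## 2 Statistical framework

We observe i.i.d. pairs $(x_i,y_i)\in\mathcal X\times\mathbb R$ with
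$$y_i=f^*(x_i)+\epsilon_i,\qquad \mathbb E[\epsilon_i\mid x_i]=0,\qquad i=1,\dots,n.$$
In vector form, $Y=F^*+\epsilon$. We write $\|\cdot\|_2$ for the norm of $L_2(\mathbb P_X)$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_n$ for the empirical norm. Let $\mathbb K$ be a kernel with RKHS $\mathcal H$. We assume:

- **(A1)** $\mathcal X\subset\mathbb R^D$ is the closure of a bounded Lipschitz domain (then $d=D$), or a compact $C^\infty$ submanifold without boundary of dimension $d\ge1$. The density of $\mathbb P_X$ with respect to the volume of $\mathcal X$ lies between two positive constants.
- **(A2)** $|f^*|\le M$, $\ \mathbb E[e^{\epsilon_i^2/M^2}\mid x_i]\le2$, and $\sigma^2(x_i):=\mathbb E[\epsilon_i^2\mid x_i]\ge\sigma_0^2>0$.
- **(A3)** $\mathcal H$ is the Sobolev space $H^\tau(\mathcal X)$, $\tau>d/2$, with an equivalent norm. If $\sigma^2(\cdot)$ is not constant, $\mathbb K$ is moreover a Matérn kernel.

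A Matérn kernel of order $\nu>0$ is $\int_{\mathbb R^D} e^{\mathrm i\xi\cdot(x-x')}p(\xi)\,d\xi$, with $p(\xi)=c(c'+|\xi|^2)^{-\nu-D/2}$. Its RKHS on $\mathcal X$ is $H^{\nu+d/2}(\mathcal X)$. We put
$$\nu=\tau-d/2,\qquad s=d/(2\tau)\in(0,1).$$

The matrix $K=(\mathbb K(x_i,x_j)/n)_{ij}$ is almost surely invertible. Let $\hat\mu_1\ge\dots\ge\hat\mu_n$ be its eigenvalues and $\hat u_1,\dots,\hat u_n$ its eigenvectors. A spectral filter defines
$$S_t=\sum_k\gamma^{(t)}(\hat\mu_k)\,\hat u_k\hat u_k^\top,\qquad Q_t=I-S_t,\qquad F^t=S_tY,\qquad t=0,1,2,\dots$$
The estimator $f^t$ is the interpolant of $F^t$ with minimal $\mathcal H$-norm. We compare it with a reference path $\bar f^t$, defined in the same way from a filter $\bar\gamma$, with residual matrix $\bar Q_t$. We treat two cases:

- Gradient descent (GD) with step-size $0<\alpha\le1/(2\sup_x\mathbb K(x,x))$, compared with itself: $\gamma^{(t)}(\mu)=\bar\gamma^{(t)}(\mu)=1-(1-\alpha\mu)^t$.
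- Twice-iterated kernel ridge regression with $\alpha>0$, compared with ordinary kernel ridge regression: $\gamma^{(t)}(\mu)=1-(1+\alpha t\mu)^{-2}$ and $\bar\gamma^{(t)}(\mu)=1-(1+\alpha t\mu)^{-1}$.

## 3 Main results

### 3.1 Previous stopping rule definition

For a constant known variance $\sigma^2$, the rule of [1] stops when
$$(Y-F^t)^\top K^\theta(Y-F^t)\le\sigma^2\operatorname{tr}\big[K^\theta(S_t^2+Q_t^2)\big].$$
It requires $\sigma^2$, a fractional power of $K$, and an estimate of $s$ to set $\theta$.

### 3.2 Smoothing by distances

Fix $\rho\in(0,d)$ and let $\hat h=\max_i\min_{j\ne i}|x_i-x_j|$. Define
$$W_{ij}=\frac1n\max(|x_i-x_j|,\hat h)^{-\rho}\quad(i\ne j),\qquad W_{ii}=0.$$
Our stopping rule is
$$\hat t=\inf\{t\ge0:\ (Y-F^t)^\top W(Y-F^t)\le0\}.\tag{1}$$
Each check costs one matrix–vector product, like a gradient step. The following quantities are used only in the analysis:
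$$a=1-\rho/d,\qquad\theta=as,\qquad\delta=n^{-a}\log n.$$
Positive constants $c,C,\dots$ depend only on $\mathcal X,\mathbb P_X,\mathbb K,\alpha,\rho,M,\sigma_0$. In particular they depend neither on $f^*$ nor on the function $\sigma^2(\cdot)$.

The first theorem says that $W$ finds the appropriate power of $K$ by itself.

**Theorem 3.1** *Assume (A1) and $\mathcal H=H^\tau(\mathcal X)$ with an equivalent norm. For $n$ large enough, with probability at least $1-n^{-1-1/s}$,*
$$cK^\theta-C\delta I\preceq W\preceq CK^\theta+C\delta I.\tag{2}$$

Riesz potentials and Matérn kernels are both classical inverses of powers of a Laplacian [12], and (2) is a version of this fact for a random sample. The choice $\theta=s$ of [1] is the limit $\rho\to0$. The window $s/2<\theta<s$ of [6] becomes $0<\rho<d/2$. It no longer involves the kernel, and it contains $\rho=1/4$ in every dimension.

**Theorem 3.2** *Assume (A1)–(A3), $0<\rho<d/2$ and $n\geq3$. For either filter, let*
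$$\mathcal R^*=\inf_{t\ge0}\mathbb E\|\bar f^t-f^*\|_2^2,\qquad\kappa=\frac1{a-1/2}+\frac1{1-s}.$$
*If $\mathcal R^*\le(\log n)^{-3\kappa}$, then*
$$\mathbb E\Big[\|f^{\hat t}-f^*\|_2^2\wedge4M^2\Big]\le C\,\mathcal R^*+\frac Cn,\qquad\quad\mathbb E\big[\hat t^{\,s}\wedge n\big]\le C(n\mathcal R^*+1),$$
*where the loss is counted as $4M^2$ if $\hat t=\infty$.*

The truncated loss dominates the loss of $f^{\hat t}$ clipped to $[-M,M]$. The second bound controls the number of iterations. The condition on $\mathcal R^*$ holds for large $n$ whenever the oracle converges at some polynomial rate.

**Corollary 3.3** *Assume (A1)–(A3), and use GD with $\rho=1/4$. Let $B$ be the kernel integral operator on $L_2(\mathbb P_X)$. If $f^*=B^rw$ with $r>0$ and $\|w\|_2\le R$, then*
$$\mathbb E\Big[\|f^{\hat t}-f^*\|_2^2\wedge4M^2\Big]\le C_{r,R}\;n^{-2r/(2r+s)}.$$

For $r>1/2$ this is the minimax rate [13]. For $r\le1/2$ it is the usual rate for Sobolev smoothness $2r\tau$, and $f^*$ may lie outside $\mathcal H$ when $r<1/2$.

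## 4 Proofs

We may assume $n$ large, since the bounds of Theorem 3.2 and Corollary 3.3 are trivial for bounded $n$. The terms $o(1)$ are uniform in $f^*$, the noise law and the times considered. We write $\mathbb E_\epsilon,\mathbb P_\epsilon$ for conditioning on the design. For a matrix, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms, and $\varsigma_k$ is the $k$-th singular value.

### 4.1 Preliminaries

We use three standard facts on Sobolev spaces [12, 14].

- **(S1)** For $u>0$, restriction maps $H^{u+(D-d)/2}(\mathbb R^D)$ boundedly onto $H^u(\mathcal X)$. For any two values of $u$ it has a common bounded right inverse.
- **(S2)** The eigenvalues of $B$ satisfy $\mu_k\asymp k^{-1/s}$. By interpolation, $\|g\|_{H^{\theta\tau}}\asymp\|B^{-\theta/2}g\|_2$.
- **(S3)** Let $[g]_\beta$ be the Hölder seminorm of order $\beta=\min(\nu,1)/2$. For $0<\ell\le1$, the rescaled Sobolev embedding gives
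$$\|g\|_\infty^2+\ell^{2\beta}[g]_\beta^2\le C\ell^{-d}\big(\|g\|_2^2+\ell^{2\tau}\|g\|_{\mathcal H}^2\big).$$

The following properties follow directly from the formulas for the filters, for $t\ge1$.

- **(F1)** $\gamma^{(t)}(\mu)$ and $\bar\gamma^{(t)}(\mu)$ lie in $[0,1]$, increase with $t$, and are of order $\min(1,t\mu)$. If $t\mu\le1$, then $1-\bar\gamma^{(t)}(\mu)\ge c$.
- **(F2)** $(I+tK)\bar Q_t^2\preceq CI$, and $(I+uK)Q_u^2\preceq C\bar Q_t^2$ for $u\ge2t$.
- **(F3)** $\gamma^{(t)}(\mu)$ is a $C$-Lipschitz function of $(1+t\mu)^{-1}$.

The minimal interpolant $g_v$ of $v\in\mathbb R^n$ has $\|g_v\|_{\mathcal H}^2=v^\top K^{-1}v/n$. Hence, for every $g\in\mathcal H$,
$$\|f^t\|_{\mathcal H}^2+\|\bar f^t\|_{\mathcal H}^2\le Ct\|Y\|_n^2,\qquad\|\bar Q_tF^*\|_n^2\le2\|g-f^*\|_n^2+C\|g\|_{\mathcal H}^2/t.\tag{3}$$

Let $\mathcal C$ and $\mathcal C_n$ be the operators on $\mathcal H$ with quadratic forms $\|g\|_2^2$ and $\|g\|_n^2$. Put $h=(A_0\log n/n)^{1/d}$ and $\lambda=h^{2\tau}$, where $A_0$ is a large constant.

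**Lemma 4.1** *There is an event $\Omega$, determined by the design and of probability at least $1-n^{-1-1/s}$, on which*
$$\tfrac12(\mathcal C+\lambda)\preceq\mathcal C_n+\lambda\preceq\tfrac32(\mathcal C+\lambda),\tag{4}$$
*every ball of radius $h$ contains at most $C\log n$ design points, and $cn^{-1/d}\le\hat h\le h$.*

*Proof.* Let $z_i$ be i.i.d. in a separable Hilbert space, with $\|z_i\|^2\le b$ and $\mathbb E\,z_i\otimes z_i\preceq I$. By [15, Lemma 1], the average of the $z_i\otimes z_i$ is within $1/2$ of its mean in operator norm, except with probability $4n^2e^{-cn/b}$. Take $z_i=(\mathcal C+\lambda)^{-1/2}\mathbb K(\cdot,x_i)$. By (S3) we can take $b=Ch^{-d}$, which gives (4).

Cover $\mathcal X$ by $Ch^{-d}$ balls of radius $h/2$ centred in $\mathcal X$. These balls, and the concentric ones of radius $3h$, have mass of order $h^d$. By Chernoff's bound each contains between $2$ and $CA_0\log n$ points, except with total probability $Cn^{1-cA_0}$. This gives the count and $\hat h\le h$.

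Finally suppose $\hat h\le\ell$. Call $x_i$ fresh if no $x_j$ with $j<i$ lies within $2\ell$ of it. Fresh points are more than $2\ell$ apart, so their nearest neighbours are distinct and not fresh. Thus at least $n/2$ points are not fresh. For $\ell=cn^{-1/d}$, each point is not fresh with probability at most $1/16$ given the earlier ones. Therefore $\mathbb P(\hat h\le\ell)\le2^n16^{-n/2}=2^{-n}$. ∎

As in [7], (4) allows a change of norm. Applying it to $f-g$, for $f,g\in\mathcal H$, gives on $\Omega$
$$\|f-f^*\|_2^2\le C\big(\|f-f^*\|_n^2+\lambda\|f\|_{\mathcal H}^2+\Delta(g)\big),\tag{5}$$
where $\Delta(g)=\|g-f^*\|_2^2+\|g-f^*\|_n^2+\lambda\|g\|_{\mathcal H}^2$. The same inequality holds with $\|\cdot\|_2$ and $\|\cdot\|_n$ exchanged.

### 4.2 Proof of Theorem 3.1

We work on $\Omega$.

*Step 1: a positive definite substitute for $W$.* Let $k$ be the radial profile of a Matérn kernel of order $\nu$, with spectral density $p$. The function $k$ is positive and bounded, and it decays exponentially. Set
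$$\varphi(x)=c_0\int_h^\infty k(x/\ell)\,\ell^{-\rho-1}d\ell,\qquad c_0^{-1}=\int_0^\infty k(y)y^{\rho-1}dy.$$
Then $0\le\varphi\le Ch^{-\rho}$, and
$$0\le x^{-\rho}-\varphi(x)=c_0x^{-\rho}\int_{x/h}^\infty k(y)y^{\rho-1}dy\le Cx^{-\rho}e^{-cx/h}.$$
Let $\tilde W_{ij}=\varphi(|x_i-x_j|)/n$. Since $\hat h\le h$, for all $i,j$, including $i=j$,
$$|W_{ij}-\tilde W_{ij}|\le Cn^{-1}\hat h^{-\rho}e^{-c|x_i-x_j|/h}.$$
By Lemma 4.1 the row sums of the right side are at most $Cn^{-1+\rho/d}\log n$. Hence $\|W-\tilde W\|_{\rm op}\le C\delta$.

*Step 2: a dual description.* For $v\in\mathbb R^n$ let $\hat v(\xi)=\sum_jv_je^{\mathrm i\xi\cdot x_j}$. Then $n\,v^\top\tilde Wv=\int|\hat v|^2\psi$, where
$$\psi(\xi)=c_0\int_h^\infty\ell^{D-\rho-1}p(\ell\xi)\,d\ell\asymp|\xi|^{\rho-D}(1+h|\xi|)^{-2\nu-\rho}.$$
Note that $h^{2\nu+\rho}=\lambda^{1-\theta}$. Define $\bar\psi$ by
$$1/\bar\psi(\xi)=(1+|\xi|)^{D-\rho}+\lambda^{1-\theta}(1+|\xi|)^{D+2\nu}.$$
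By Fourier duality,
$$\int|\hat v|^2\bar\psi\asymp\sup\Big\{\big|\textstyle\sum_jv_jg(x_j)\big|^2:\ \|g\|^2_{H^{(D-\rho)/2}(\mathbb R^D)}+\lambda^{1-\theta}\|g\|^2_{H^{\nu+D/2}(\mathbb R^D)}\le1\Big\}.$$
We have $\bar\psi\le C\psi$ everywhere and $\bar\psi\asymp\psi$ for $|\xi|\ge1$. For $|\xi|\le1$, take $g(x)=e^{\mathrm i\xi\cdot x}$ times a fixed smooth cutoff equal to one on $\mathcal X$. This shows $|\hat v(\xi)|^2\le C\int|\hat v|^2\bar\psi$. Since $\int_{|\xi|\le1}\psi\le C$, we get $n\,v^\top\tilde Wv\asymp\int|\hat v|^2\bar\psi$.

*Step 3: back to $K$.* We have $\theta\tau=(d-\rho)/2$. By (S1), up to constants, the supremum may be taken over $g\in\mathcal H$ in the unit ball of the quadratic form
$$\|g\|^2_{H^{\theta\tau}(\mathcal X)}+\lambda^{1-\theta}\|g\|_{\mathcal H}^2\asymp\langle g,(\mathcal C+\lambda)^{1-\theta}g\rangle_{\mathcal H}\asymp\langle g,(\mathcal C_n+\lambda)^{1-\theta}g\rangle_{\mathcal H}.$$
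The first equivalence is (S2). The second follows from (4) and the operator monotonicity of $x\mapsto x^{1-\theta}$. With $\phi=\sum_jv_j\mathbb K(\cdot,x_j)$, the supremum for the last form equals
$$\langle\phi,(\mathcal C_n+\lambda)^{\theta-1}\phi\rangle_{\mathcal H}=n\,v^\top K(K+\lambda)^{\theta-1}v.$$
Thus $\tilde W\asymp K(K+\lambda)^{\theta-1}$ as quadratic forms. Finally, $\mu^\theta-\lambda^\theta\le\mu(\mu+\lambda)^{\theta-1}\le\mu^\theta$ and $\lambda^\theta\le C\delta$. Together with Step 1 this proves (2). ∎

### 4.3 Spectral estimates

From now on $1/2<a<1$. In Sections 4.3–4.5 the design is fixed in $\Omega$. Put
$$N=n(\log n)^{-\kappa},\qquad T=N^{1/s},\qquad G_t=K^\theta+t^{-\theta}I.$$
Let $P_t$ project onto the eigenvectors of $K$ with $\hat\mu_k\ge1/t$, and let $P_t^\perp=I-P_t$.

Let $1\le t\le T$ and $m=t^s$, so that $t^\theta=m^a$. The choice of $\kappa$ gives
$$n\delta^2\le N^{1-2a},\qquad\delta t^\theta=o(1),\qquad\lambda t\le Cm/n=o(1).\tag{6}$$
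By (4), (S2) and the min–max principle, $\hat\mu_k\asymp k^{-1/s}$ for $k\le N$, and $\hat\mu_k^\theta\le C(k^{-a}+\delta)$ for all $k$. By (4) and (S3),
$$\|g\|_\infty^2+t^{-\beta/\tau}[g]_\beta^2\le Cm\big(\|g\|_n^2+\|g\|_{\mathcal H}^2/t\big).\tag{7}$$
Consequently
$$\operatorname{tr}K(K+1/t)^{-1}=\frac1n\sum_i\big\|(\mathcal C_n+1/t)^{-1/2}\mathbb K(\cdot,x_i)\big\|_{\mathcal H}^2\le Cm,$$
so $\operatorname{tr}S_t$ and $\operatorname{tr}P_t$ are at most $Cm$.

From (2) we get $\varsigma_k(W)\le C(k^{-a}+\delta)$. With (6), for $1\le x\le CN$,
$$\|G_t^{-1/2}WG_t^{-1/2}\|_{\rm op}\le C,\qquad\|W\|_F\le C,\qquad\sum_{k>x}\varsigma_k(W)^2\le Cx^{1-2a}.\tag{8}$$
We will repeatedly use the consequence
$$\|WX\|_*\le C\|X\|_F^{2(1-a)}\qquad\text{whenever }\|X\|_{\rm op}\le C\text{ and }\|X\|_F^2\le CN.\tag{9}$$
To see it, put $x=\|X\|_F^2$ and start from $\|WX\|_*\le\sum_k\varsigma_k(W)\varsigma_k(X)$. If $x\ge1$, the terms $k\le x$ contribute at most $Cx^{1-a}$, and so do the others by Cauchy–Schwarz and (8). If $x<1$, the sum is at most $Cx^{1/2}\le Cx^{1-a}$.

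### 4.4 The rule does not stop too early

The next lemma applies to any fitted vector, however it was computed.

**Lemma 4.2** *For $1\le t\le T$ there is a random variable $\Xi_t\ge0$ with $\mathbb E_\epsilon\Xi_t\le Ct^s$ such that every $F\in\mathbb R^n$ with $(Y-F)^\top W(Y-F)\le0$ satisfies*
$$|F-F^*|^2\le\Xi_t+C|P_t^\perp(F-F^*)|^2.$$

*Proof.* Let $e=F-F^*$ and $\zeta=|G_t^{-1/2}W\epsilon|$. Since $Y-F=\epsilon-e$, the hypothesis gives
$$e^\top We\le2\zeta(e^\top G_te)^{1/2}+|\epsilon^\top W\epsilon|.$$
By (2),
$$e^\top G_te\le2e^\top K^\theta e+t^{-\theta}|P_t^\perp e|^2\le Ce^\top We+C\delta|e|^2+t^{-\theta}|P_t^\perp e|^2.$$
Now $|e|^2\le t^\theta e^\top G_te$ and $\delta t^\theta=o(1)$. Absorbing terms on the left proves the inequality with $\Xi_t=Ct^\theta(\zeta^2+|\epsilon^\top W\epsilon|)$.

Since $W$ has zero diagonal, $\mathbb E_\epsilon|\epsilon^\top W\epsilon|\le C\|W\|_F\le C$. By (8), $\varsigma_k(G_t^{-1/2}W)\le C\varsigma_k(G_t^{1/2})\le Ck^{-a/2}$ for $k\le m$. For $k>m$ we use $\varsigma_k(G_t^{-1/2}W)\le m^{a/2}\varsigma_k(W)$. Therefore $\mathbb E_\epsilon\zeta^2\le M^2\|G_t^{-1/2}W\|_F^2\le Cm^{1-a}$, and $\mathbb E_\epsilon\Xi_t\le Cm$. ∎

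### 4.5 The rule does not stop too late

We need the residuals of pure noise to be negatively correlated on average. With a non-constant variance this is delicate, because $W$, $K$ and the noise covariance do not commute. However, it suffices to have this at one time in each long enough window, and a bounded variance function cannot oscillate at all scales. We find a good scale by the energy-increment argument familiar from regularity lemmas.

**Lemma 4.3** *There are constants $c_2$ and $\Lambda$ such that, for $1\le t\le T/\Lambda$, some integer $u\in[t,\Lambda t]$ satisfies*
$$\mathbb E_\epsilon\big[\epsilon^\top Q_uWQ_u\epsilon\big]\le-c_2u^{s-\theta}.$$

*Proof.* For $1\le u\le T$ write $S=S_u$, $Q=Q_u$, $m=u^s$, and
$$\Gamma=W-QWQ=SW+QWS.$$
Let $v_i=\sigma^2(x_i)-\sigma_0^2\in[0,M^2]$ and $V=\operatorname{diag}(v)$. Since $W$ has zero diagonal, the expectation equals $-\sigma_0^2\operatorname{tr}\Gamma-\operatorname{tr}(V\Gamma)$.

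We have $S\preceq I-Q^2\preceq2S$, and $\hat\mu_k\ge c/u$ for $k\le m$. So (2) and (6) give
$$\operatorname{tr}\Gamma=\operatorname{tr}[W(I-Q^2)]\ge c\operatorname{tr}(K^\theta S)-C\delta m\ge c_1m^{1-a}.$$
As $m^{1-a}=u^{s-\theta}$, this settles the case of constant variance, with $u=\lceil t\rceil$. Otherwise $\mathbb K$ is Matérn, and it suffices to find $u$ with
$$\operatorname{tr}(V\Gamma)\ge-\tfrac12\sigma_0^2c_1m^{1-a}.\tag{10}$$
Let $L$ be a large integer. The constants $C$ below do not depend on $L$.

*Step 1: choice of the scale.* Let $z$ be uniform on $[0,1)^D$. For $j\ge0$, let $\Pi_j$ be the orthogonal projection of $\mathbb R^n$ that averages coordinates over each cube of the grid $z+2^{-j}\mathbb Z^D$. These projections are nested.

Let $j_0$ be the smallest integer $\ge L$ with $2^{2\tau j_0}\ge t$. The $L$ vectors $(\Pi_{j+L}-\Pi_{j-L})v$, for $j=j_0+2Lq$ with $0\le q<L$, are orthogonal projections of $v$ onto mutually orthogonal subspaces. Hence one such $j$ satisfies
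$$\mathbb E_z\|(\Pi_{j+L}-\Pi_{j-L})v\|_n^2\le M^4/L.\tag{11}$$
Take $u=\lceil2^{2\tau j}\rceil$ and $u'=\sqrt L\,u$. Then $t\le u\le u'\le\Lambda t\le T$, for a $\Lambda$ depending only on $L$ and $\tau$. Also $m\asymp2^{jd}\ge2^L$.

Put $P=P_{u'}$, $V_\pm=\operatorname{diag}(\Pi_{j\pm L}v)$ and $X=P(V-V_-)P$. Since $\Gamma$ is symmetric,
$$\operatorname{tr}(V\Gamma)\ge\operatorname{tr}(V_-\Gamma)-|\operatorname{tr}(X\Gamma)|-2M^2\|P^\perp\Gamma\|_*.\tag{12}$$

*Step 2: the last term of (12).* We have $\|P^\perp S\|_F^2\le\|P^\perp S\|_{\rm op}\operatorname{tr}S\le CL^{-1/2}m$. So (9) gives
$$\|P^\perp SW\|_*\le CL^{-(1-a)/2}m^{1-a}.$$
Splitting the eigenvalues at $k=m$ gives $\operatorname{tr}(G_{u'}^{1/2}S)\le Cm^{1-a/2}$. Since $Q$ commutes with $P$, (8) yields
$$\|P^\perp QWS\|_*\le C\|P^\perp G_{u'}^{1/2}\|_{\rm op}\operatorname{tr}(G_{u'}^{1/2}S)\le CL^{-\theta/4}m^{1-a}.$$

*Step 3: fine oscillations average out.* Let $w$ be a unit vector in the range of $P$. Apply (7) to $g_w$ at time $u'$, and note that $s+\beta/\tau\le1$. If $x_i$ and $x_l$ lie in the same cube of level $j+L$, we obtain
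$$w_i^2\le C\sqrt L\,\frac mn,\qquad(w_i-w_l)^2\le C\sqrt L\,4^{-\beta L}\frac mn.$$
Taking suprema over $w$ gives
$$P_{ii}\le C\sqrt L\,m/n,\qquad\|(I-\Pi_{j+L})P\|_F^2\le C\sqrt L\,4^{-\beta L}m.$$
The first bound and (11) give $\mathbb E_z\|(V_+-V_-)P\|_F^2\le CL^{-1/2}m$. Moreover $\Pi_{j+L}(V-V_+)\Pi_{j+L}=0$, so
$$\|P(V-V_+)P\|_F\le2M^2\|(I-\Pi_{j+L})P\|_F.$$
Therefore $\mathbb E_z\|X\|_F^2\le CL^{-1/2}m$. We always have $\|X\|_F^2\le M^4\operatorname{tr}P\le CN$, so (9) applies to $XS$ and $SXQ$. By Jensen's inequality,
$$\mathbb E_z|\operatorname{tr}(X\Gamma)|\le CL^{-(1-a)/2}m^{1-a}.$$

*Step 4: the coarse part nearly commutes with $S$.* Let $J=V_-^{1/2}$ and
$$X'=JQ^2J-QJ^2Q=[J,Q]\,QJ+QJ\,[Q,J].$$
Since $W\succeq-C\delta I$,
$$\operatorname{tr}(V_-\Gamma)=\operatorname{tr}[WJ(I-Q^2)J]+\operatorname{tr}(WX')\ge-C\delta m-\|WX'\|_*.$$
Let $A=(I+uK)^{-1}$. Writing commutators in the eigenbasis of $K$ and using (F3),
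$$\|X'\|_F\le2M\|[J,S]\|_F\le C\|[J,A]\|_F.$$

Two points at distance $x$ lie in different cubes of level $j-L$ with probability at most $C(1-e^{-2^{j-L}x})$. Let $\eta$ be a Cauchy vector in $\mathbb R^D$ with characteristic function $e^{-2^{j-L}|\cdot|}$, and let $U=\operatorname{diag}(e^{\mathrm i\eta\cdot x_i})$. Then
$$\mathbb E_z\|[J,A]\|_F^2\le C\sum_{i,l}\big(1-e^{-2^{j-L}|x_i-x_l|}\big)A_{il}^2=\frac C2\,\mathbb E_\eta\|UAU^*-A\|_F^2.$$

Let $p$ be the spectral density of $\mathbb K$. Let $p_+$ and $K_+$ be the density and the normalized Gram matrix of a Matérn kernel of order $\nu+1/2$. Both densities are radially decreasing and $|\nabla p|\le Cp_+$, so
$$p(\xi-\eta)\le p(\xi)+C|\eta|\,p_+(\xi-\eta).$$
This implies $UKU^*\preceq K+C|\eta|\,UK_+U^*$. Thus both $A$ and $UAU^*$ dominate
$$A'=(I+uK+Cu|\eta|\,UK_+U^*)^{-1}.$$
They also lie between $0$ and $I$ and have equal traces. Hence
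$$\|UAU^*-A\|_F^2\le\|UAU^*-A\|_*\le2\operatorname{tr}(A-A').$$

Put $s_+=d/(2\tau+1)$, and split the Mercer expansion of the smoother kernel after $q\ge1$ terms. By (S2) and (S3) for that kernel, with $\ell=q^{-1/d}$, the remainder is at most $Cq^{1-1/s_+}$ on the diagonal. So $K_+$ is a sum of two positive semidefinite matrices, one of rank at most $q$ and one of trace at most $Cq^{1-1/s_+}$.

Adding a positive semidefinite $H$ to a matrix $\succeq I$ lowers the trace of its inverse by at most $\min(\operatorname{rank}H,\operatorname{tr}H)$. With $q=1+\lfloor(u|\eta|)^{s_+}\rfloor$, we get
$$\operatorname{tr}(A-A')\le q+Cu|\eta|\,q^{1-1/s_+}\le C\big(1+(u|\eta|)^{s_+}\big).$$
Since $s_+<1$, we have $\mathbb E|\eta|^{s_+}\le C2^{(j-L)s_+}$. Also $(u2^j)^{s_+}\asymp m$ and $m\geq2^L$. Therefore $\mathbb E_z\|X'\|_F^2\le C2^{-s_+L}m$. We always have $\|X'\|_F^2\le C\|S\|_F^2\le CN$, so (9) gives
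$$\mathbb E_z\|WX'\|_*\le C2^{-s_+(1-a)L}m^{1-a}.$$

*Conclusion.* Average (12) over $z$. Steps 2–4 give $\operatorname{tr}(V\Gamma)\ge-(\omega(L)+o(1))m^{1-a}$, where $\omega(L)\to0$ as $L\to\infty$. Fixing $L$ large proves (10). ∎

Define the balancing time
$$t_0=\min\{t\ge1:\ |\bar Q_tF^*|^2\le t^s\}.$$

**Lemma 4.4** *There is a constant $C_1\geq1$ such that, if $C_1t_0\le T$, then $\mathbb P_\epsilon(\hat t>T)\le C/n$ and*
$$\mathbb E_\epsilon\Big[\Big(\|f^{\hat t}-f^*\|_n^2+\lambda\|f^{\hat t}\|_{\mathcal H}^2+\hat t^{\,s}/n\Big)\mathbf 1_{\hat t\le T}\Big]\le Ct_0^s/n.$$

*Proof.* Take $C_1\ge2\Lambda$ and let $C_1t_0\le t\le T$. Choose $u\in[t/\Lambda,t]$ by Lemma 4.3, and put $b=Q_uF^*$. If $\hat t>t$, then
$$b^\top Wb+2b^\top WQ_u\epsilon+\epsilon^\top Q_uWQ_u\epsilon>0.$$
Since $G_u\preceq2u^{-\theta}(I+uK)$, (F2) gives $b^\top G_ub\le Cu^{-\theta}t_0^s$. By (8), both $|b^\top Wb|$ and $|Wb|^2$ are at most $Cb^\top G_ub$. For $C_1$ large they are therefore at most $x:=c_2u^{s-\theta}/3$.

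The linear term is sub-Gaussian and exceeds $x$ with probability at most $e^{-cx}$. The quadratic term has mean at most $-3x$. The Hanson–Wright inequality [16] states that
$$\mathbb P_\epsilon\big(|\epsilon^\top H\epsilon-\mathbb E_\epsilon\epsilon^\top H\epsilon|>x\big)\le2\exp\big(-c\min(x^2/\|H\|_F^2,\ x/\|H\|_{\rm op})\big).$$
Here $H=Q_uWQ_u$ has $\|H\|_F\le C$. We conclude that
$$\mathbb P_\epsilon(\hat t>t)\le3\exp(-ct^{s-\theta}),\qquad C_1t_0\le t\le T.\tag{13}$$
Taking $t=T$ proves the first claim.

Let $\Phi_t=|S_t\epsilon|^2+t^s(1+\|Y\|_n^2)$. It increases with $t$, and Minkowski's inequality gives $(\mathbb E_\epsilon\Phi_t^2)^{1/2}\le Ct^s$ for $t\le T$. Split the values of $\hat t$ above $C_1t_0$ into dyadic blocks. Cauchy–Schwarz and (13) give
$$\mathbb E_\epsilon[\Phi_{\hat t}\mathbf 1_{\hat t\le T}]\le Ct_0^s\Big(1+\sum_{l\ge0}2^{ls}e^{-c2^{l(s-\theta)}}\Big)\le Ct_0^s.$$
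By (F1), $|P_{t_0}^\perp F^*|^2\le C|\bar Q_{t_0}F^*|^2\le Ct_0^s$. Since $F^{\hat t}-F^*=S_{\hat t}\epsilon-Q_{\hat t}F^*$, Lemma 4.2 gives
$$|F^{\hat t}-F^*|^2\le\Xi_{t_0}+Ct_0^s+C\Phi_{\hat t}.$$
Finally, $n\lambda\|f^{\hat t}\|_{\mathcal H}^2\le C\Phi_{\hat t}$ on $\{\hat t\le T\}$, by (3) and (6). ∎

### 4.6 Proof of Theorem 3.2

Let $\mathcal R=\mathcal R^*+1/n$, and choose a deterministic $t_*$ with $\mathbb E\|\bar f^{t_*}-f^*\|_2^2\le\mathcal R$.

*Step 1: the size of $t_*$.* On $\Omega$, (4) and (6) give $\|g_{\hat u_k}\|_2^2\ge c/n$ for $k\le N$. Hence the conditional variance of $\bar f^{t_*}$ in $L_2(\mathbb P_X)$ is at least
$$\sigma_0^2\sum_k\bar\gamma^{(t_*)}(\hat\mu_k)^2\|g_{\hat u_k}\|_2^2\ge c\,(t_*\wedge T)^s/n.$$
Since $n\mathcal R=o(N)$, it follows that $t_*\le T$ and $t_*^s\le Cn\mathcal R$. By (6), $\lambda t_*\le C\mathcal R$.

*Step 2: Lemma 4.4 applies with high probability.* Consider the deterministic function $g=\mathbb E\bar f^{t_*}\in\mathcal H$. By Jensen's inequality, (3) and (S3),
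$$\|g-f^*\|_2^2\le\mathcal R,\qquad\|g\|_{\mathcal H}^2\le Ct_*,\qquad\|g\|_\infty^2\le C(1+t_*)^s\le Cn\mathcal R.$$
In particular $\mathbb E\Delta(g)\le C\mathcal R$. The variable $Z=\|g-f^*\|_n^2$ satisfies
$$\mathbb EZ^2\le\mathcal R^2+n^{-1}\|g-f^*\|_\infty^2\,\mathcal R\le C\mathcal R^2.$$
So $\Omega'=\Omega\cap\{Z\le\sqrt{\mathcal R}\}$ has probability at least $1-C\mathcal R$.

Let $t_1=\lfloor T/C_1\rfloor$. On $\Omega'$, (3) and the assumption on $\mathcal R^*$ give
$$\|\bar Q_{t_1}F^*\|_n^2\le2\sqrt{\mathcal R}+Ct_*/T\le2\sqrt{\mathcal R}+Cn\mathcal R/N=o(N/n).$$
Since $t_1^s\asymp N$, we have $C_1t_0\le T$ on $\Omega'$.

*Step 3: conclusion.* By the minimality of $t_0$ and the monotonicity of the bias,
$$t_0^s\le1+t_*^s+2|\bar Q_{t_*}F^*|^2\le1+t_*^s+2n\,\mathbb E_\epsilon\|\bar f^{t_*}-f^*\|_n^2.$$
Inequality (5) with the norms exchanged, together with (3), then gives $\mathbb E[t_0^s\mathbf 1_\Omega]\le Cn\mathcal R$.

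Let $\mathcal G=\Omega'\cap\{\hat t\le T\}$. By Lemma 4.4 and (5),
$$\mathbb E\Big[\big(\|f^{\hat t}-f^*\|_2^2+\hat t^{\,s}/n\big)\mathbf 1_{\mathcal G}\Big]\le C\mathcal R,\qquad\mathbb P(\mathcal G^c)\le C\mathcal R.$$
Both claims follow. ∎

### 4.7 Proof of Corollary 3.3

By Theorem 3.2 it suffices to show $\mathcal R^*\le C_{r,R}\,n^{-2r/(2r+s)}$. For $r>1/2$ this is the bound in expectation of [13] for GD stopped at $t\asymp n^{1/(2r+s)}$. It holds under the source condition, the decay $\mu_k\le Ck^{-1/s}$, and a Bernstein moment condition on the noise, which (A2) implies.

For $r\le1/2$, take $t=\lceil n^{1/(2r+s)}\rceil$, which is at most $T$ for large $n$. Let $g$ be the projection of $f^*$ onto the eigenfunctions of $B$ with $\mu_k\ge1/t$. Then
$$\|g-f^*\|_2^2+\|g\|_{\mathcal H}^2/t\le2R^2t^{-2r}.$$
By (3), (5), (6) and $\operatorname{tr}S_t\le Ct^s$, the event $\Omega$ contributes at most $C(R^2t^{-2r}+t^s/n)$ to the risk of $f^t$. By (3), its complement contributes at most $Ct\,\mathbb P(\Omega^c)\le C/n$. ∎

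## 5 Conclusion

For Sobolev kernels, the spectral smoothing of [1] can be replaced by one matrix of inverse distances, and its threshold by zero. Under (A1)–(A3) and the logarithmic condition on the oracle risk, this rule satisfies an out-of-sample oracle inequality for the clipped estimator, with remainder $\mathcal O(1/n)$. For Matérn kernels the constant is uniform over all variance functions allowed by (A2).

The constants are not optimized, and those of Lemma 4.3 are very large when the variance is not constant. The rule has not been tested numerically. Our proofs do not cover Gaussian kernels, vanishing design densities, or the endpoint $\theta=s$ itself, which corresponds to logarithmic weights.
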